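# Optimal Location Release with Differential Privacy over an Entire Trace

Claude

*Autonomous unpublished manuscript*

## Abstract

A moving user who reports to an untrusted service needs every report to be private, and needs the reports to stay accurate over time. Xiao and Xiong defined differential privacy on a set of possible locations. They stated that, in the plane and at one timestamp, the optimal error is of order $\sqrt{\mathrm{Area}}/\epsilon$, where the area is that of the sensitivity hull. This formula does not hold in general, and a bound for one timestamp does not show how uncertainty accumulates.

We determine the optimal error up to absolute constants, in every dimension and for every $\epsilon>0$. First, for one timestamp and any finite location set, we give a quadratic-time mechanism within a factor 4 of the best mechanism. Second, for a user whose steps lie in any symmetric convex set, we prove a lower bound for any number of timestamps in terms of the entropy of the possible traces. Third, we construct an online mechanism that matches this bound.

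**Keywords:** Location privacy; Local differential privacy; Trace entropy; Nested anchor mechanism

## 1. Introduction

Navigation, ride hailing and local search all ask for a user's position many times an hour. Successive positions are close, so the service can predict much of the next report from the earlier ones. A privacy mechanism has to take this knowledge into account, and it can also use it to reduce error.

Xiao and Xiong [25] formalized the problem as follows. At each timestamp the user lies in a public location set $\Delta X$, and the output distributions of any two points of $\Delta X$ must agree within a factor $e^\epsilon$. Their planar isotropic mechanism (PIM) adds noise shaped by the sensitivity hull $\mathrm{conv}(\Delta X-\Delta X)$. Their main result (Theorems 4.3 and 5.5 of [25]) states that PIM has error $O(\sqrt{\mathrm{Area}}/\epsilon)$ and that no mechanism does better.

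**Gaps in Existing Works and New Challenges.** PIM is private, but three issues leave the optimal error open.

I. Let $\Delta X$ be the corners of a unit square. Always reporting one corner has error at most $\sqrt2$, and randomized response has error at most $\sqrt6\,e^{-\epsilon/2}$. So the stated lower bound fails as $\epsilon\to0$ and as $\epsilon\to\infty$. It was taken from [13], where the inputs range over an unbounded space.

II. Let $\Delta X$ be the corners of a $1\times\eta$ rectangle, and let $\epsilon=1$. The area vanishes as $\eta\to0$, but every private mechanism has error at least $1/\sqrt{8e}$ (Theorem 4.2 below). So the stated upper bound fails too. The actual error of PIM is $\Theta(\mathrm{diam}(\Delta X)/\epsilon)$.

III. What one release fails to convey remains uncertain at the next timestamp. A bound for a given location set therefore does not determine the error of a stream.

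Later optimality results concern unbounded databases [4], additive noise [3, 10, 19], unbiased outputs [2, 21], or a scalar with a known prior [11]. To our knowledge, none gives matching bounds among all mechanisms for a moving user.

**Contributions.** Let the user's steps lie in a symmetric convex set $K\subset\mathbb R^d$ of radius $D$. Let $H_T(r)$ be the largest number of nats per timestamp needed to describe the traces of some length $w\le T$ to accuracy $r$ (Definition 4.1).

**Main Theorem.** *For every $d$, $K$, $T\ge1$ and $\epsilon>0$, the least root mean squared error over $T$ timestamps, among all mechanisms that are $\epsilon$-private at each timestamp, is within absolute constant factors of*

$$\rho_T=\inf\Big\{r>0:\ H_T(r)+2\ln_+\frac Dr\le\min(\epsilon,\epsilon^2)\Big\}.\tag{1}$$

The right side of the condition is the information one private message can carry. The term $2\ln_+(D/r)$ is the cost of making gross errors rare enough.

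First, we treat one timestamp for an arbitrary finite location set, with no convexity or symmetry, and obtain a factor 4 (Theorems 4.2 and 5.1).

Second, we prove the lower bound of the Main Theorem. It allows bias, memory, public randomness and adaptation to earlier releases (Theorem 4.3).

Third, we match it with an online mechanism, losing no factor that depends on $d$, $T$ or $\epsilon$ (Theorem 5.4). In the plane, the optimal error has order

$$D\min(T,\epsilon^{-2})\quad(\epsilon\le1),\qquad\quad De^{-\epsilon/3}+\big(D^2\mathrm{Area}(K)\big)^{1/4}e^{-\epsilon/4}\quad(\epsilon\ge1).$$

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B(y,r)$ for a closed ball, and $\ln_+u=\max(\ln u,0)$. Hidden constants are absolute unless stated otherwise.

| Symbol | Meaning |
|---|---|
| $x_t,\ \hat x_t$ | true and released location |
| $z_t$ | message sent at timestamp $t$ |
| $K,\ D$ | step set and its radius |
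| $K_r$ | $K\cap B(0,r)$ |
| $\mathcal T_w(K)$ | traces of length $w$ |
| $\kappa=\kappa(\epsilon)$ | $\min(\epsilon,\epsilon^2)$ |

### 2.1 Mobility Model

The step set $K=-K$ is compact and convex, and $D=\max_{v\in K}|v|>0$. Fix $v^*\in K$ with $|v^*|=D$. Let $\|\cdot\|_K$ be the norm on the span of $K$ whose unit ball is $K$. The starting point $x_0=0$ is public, and

$$\mathcal T_w(K)=\{(x_1,\dots,x_w):x_t-x_{t-1}\in K\},\qquad\|x\|_w^2=\frac1w\sum_{t=1}^w|x_t|^2.$$

The set $\mathcal T_w(K)$ is convex and symmetric. Our upper bounds hold for each trace, and hence for every Markov model with steps in $K$.

### 2.2 Covering and Packing

Let $N(S,r)$ be the least number of closed balls of radius $r$ that cover $S$. An *$r$-packing* is a subset of $S$ with pairwise distances greater than $r$, and $P(S,r)$ is the largest size of one. The $r$-balls around a largest packing cover $S$. For closed convex $S$, the centers of any cover can be moved into $S$ by projection.

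### 2.3 Randomized Response and Information

*Randomized response* on $m$ symbols reports the true symbol with weight $e^\epsilon$ and each other symbol with weight 1. It is $\epsilon$-private, and it errs with probability at most $(m-1)e^{-\epsilon}$.

We write $\mathsf H$ for Shannon entropy and $I$ for mutual information. Besides Fano's inequality, we use three standard facts [5, 8].

- **(F1)** A channel $(Q_x)$ carries information at most $\max_x\mathrm{KL}(Q_x\|q)$, for any distribution $q$.
- **(F2)** If $e^{-\epsilon}Q'\le Q\le e^\epsilon Q'$, then $\mathrm{KL}(Q\|Q')\le\min(\epsilon,\epsilon^2/2)\le\kappa$.
- **(F3)** A nonnegative integer variable of mean $\theta$ has entropy at most $G(\theta)=(1+\theta)\ln(1+\theta)-\theta\ln\theta$. The function $G$ is concave and increasing, and tends to 0 at 0.

## 3. Privacy Definition

### 3.1 Differential Privacy at Each Timestamp

A mechanism has a public seed $z_0$ that is independent of the trace. At timestamp $t$ it draws a message $z_t$ from a kernel $Q_t(\cdot\mid x_{\le t},z_{<t})$. The released location $\hat x_t$ is a function of $z_0,\dots,z_t$.

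**Definition 3.1.** The mechanism is *$\epsilon$-private* if, for every $t$, every history $z_{<t}$ and any two possible prefixes $x_{\le t},x'_{\le t}$,

$$Q_t(\cdot\mid x_{\le t},z_{<t})\le e^\epsilon\,Q_t(\cdot\mid x'_{\le t},z_{<t}).$$

Its *error* is $\sup_{x\in\mathcal T_T(K)}\big(\mathbb E\|\hat x-x\|_T^2\big)^{1/2}$. For one timestamp, the possible inputs may instead be any location set $\Delta X$.

### 3.2 Comparison with Other Definitions

For one timestamp, this is the definition of [25] and its error measure, taken in the worst case over $\Delta X$. It is also local differential privacy on $\Delta X$.

The full algorithm of [25] replaces a location outside the current location set by a surrogate inside it. It therefore satisfies Definition 3.1, and our lower bounds apply to it.

Conversely, Definition 3.1 makes any two current locations indistinguishable. By Bayes' rule, one message changes the probability of any event about the trace by a factor of at most $e^\epsilon$, under any prior. As in [25], the guarantee is per timestamp.

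## 4. Trace Entropy

### 4.1 Trace Entropy

**Definition 4.1.** The *trace entropy* of $K$ is

$$H_T(r)=\max_{1\le w\le T}\frac1w\ln N(\mathcal T_w(K),r).$$

We split it into the cost of describing one step coarsely and the cost of following the small residuals:

$$p(r)=\ln P(K/2,r),\qquad h(r)=\max_{1\le w\le T}\frac1w\ln P\big(\{x\in\mathcal T_w(K):\|x\|_w\le16r\},r\big).$$

Put $\Psi(r)=p(r)+h(r)/2$, and let $\mathcal C$ be a largest $r$-packing of $K/2$. Every point of $K/2$ is the sum of its nearest point in $\mathcal C$ and a point of $K_r$.

**Lemma 4.1 (Coarsening Time).** *For $w\le T$ and every integer $m\ge1$,*

$$\ln N(\mathcal T_w(K_r),10mr)\le 2w\,h(r)/m.$$

*Proof.* We show that a set $S\subseteq\mathcal T_w(K_r)$ of diameter at most $20mr$ splits into at most $e^{wh(r)/m}$ parts of diameter at most $10mr$. Applying this with $2^jm$ in place of $m$, from a large $j$ down to $j=0$, proves the lemma.

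If $m>w$, one part suffices, since the diameter is at most $2wr$. Otherwise let $n=\lfloor w/m\rfloor\ge w/(2m)$. For $i\le n$, let $\bar x_i$ be the average of $x_t$ over $(i-1)m<t\le im$. Then $\bar x/m\in\mathcal T_n(K)$, and for $x,x'\in S$,

$$\|\bar x-\bar x'\|_n\le\sqrt2\,\|x-x'\|_w,\qquad\|x-x'\|_w\le\sqrt2\,\|\bar x-\bar x'\|_n+4mr.$$

The first inequality is Jensen's. For the second, attach the leftover timestamps to the last block. Each block then has at most $2m$ timestamps, and $x-x'$ moves at most $2r$ per step.

Fix $y\in S$. For $x\in S$, the point $(\bar x-\bar y)/(2m)$ lies in $\mathcal T_n(K)$ and has norm at most $10\sqrt2\,r<16r$. So these points are covered by at most $e^{nh(r)}$ balls of radius $r$. Two traces assigned to the same ball are within $(4\sqrt2+4)mr<10mr$ of each other. ∎

**Lemma 4.2 (Hard Traces).** *There is an absolute constant $c_0\in(0,e^{-6}]$ with the following property. For every $r$ there are $w\le T$ and a finitely supported random trace $X\in\mathcal T_w(K)$ such that, for every random $Y$,*

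$$\mathbb E\|Y-X\|_w^2\le c_0^2r^2\quad\Longrightarrow\quad I(X;Y)\ge w\Psi(r).$$

*Proof.* Write $p=p(r)$ and $h=h(r)$. If $p>0$, then $D>r$, and two opposite vectors of length $r$ show that $h\ge\ln2$. Thus the claim is trivial when $h=0$. Assume $h>0$, and let $w$ attain the maximum defining $h$. Then $wh\ge\ln2$.

Let $U$ be uniform on the corresponding packing of $e^{wh}$ traces. Independently, let $C_1,\dots,C_w$ be independent and uniform on $\mathcal C$. For a small absolute constant $\beta$, set

$$X=(C+\beta U)/2,\qquad c_0=\beta^2.$$

Both $C$ and $U$ lie in $\mathcal T_w(K)$, so $X$ does too. We may take $Y$ conditionally independent of $(C,U)$ given $X$. Then

$$I(X;Y)=wp+wh-\mathsf H(C\mid Y)-\mathsf H(U\mid C,Y).$$

*Recovering $C$.* For $y\in K/2$ and $s\ge r$,

$$\big((K/2)\cap B(y,16s)\big)-y\ \subseteq\ K_{16s}\ \subseteq\ (s/r)K_{16r}.$$

Hence an $s$-packing of $(K/2)\cap B(y,16s)$ has at most $e^h$ points. By induction, for $j\ge1$, at most $e^{jh}$ points of $\mathcal C$ lie within $16^jr$ of any $y\in K/2$.

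Let $C_t'\in\mathcal C$ be nearest to $2Y_t$, and let $J_t$ be the least $j\ge0$ with $|C'_t-C_t|\le16^jr$. If $J_t=0$, then $C_t=C_t'$. In all cases,

$$J_t\le|C_t'-C_t|/r\le2|2Y_t-C_t|/r.$$

Since $2Y-C=2(Y-X)+\beta U$, the average of $\mathbb EJ_t$ over $t$ is at most $\theta=4c_0+32\beta$. By (F3), $\mathsf H(C\mid Y)\le w(\theta h+G(\theta))$. This entropy is zero if $p=0$, and $h\ge\ln2$ otherwise. In both cases,

$$\mathsf H(C\mid Y)\le wh\big(\theta+G(\theta)/\ln2\big).$$

*Recovering $U$.* The point $(2Y-C)/\beta$ is at distance $2\|Y-X\|_w/\beta$ from $U$. By Markov's inequality, its nearest packing point differs from $U$ with probability at most $16\beta^2$. With $\mathsf H_2$ the binary entropy, Fano's inequality gives

$$\mathsf H(U\mid C,Y)\le wh\big(16\beta^2+\mathsf H_2(16\beta^2)/\ln2\big).$$

For small enough $\beta$, the two bounds sum to at most $wh/2$. ∎

**Theorem 4.1.** *For all $r>0$, we have $H_T(80r)\le\Psi(r)\le H_T(c_0r)$.*

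*Proof.* Each step lies in $2\mathcal C+2K_r$, so $e^{wp(r)}$ translates of $2\mathcal T_w(K_r)$ cover $\mathcal T_w(K)$. Lemma 4.1 with $m=4$ gives the first inequality. For the second, apply Lemma 4.2 with $Y$ the center nearest to $X$ in a smallest $c_0r$-cover. ∎

Theorem 4.1 loses a constant in the radius and nothing in the entropy. This matters for large $\epsilon$, where a constant factor in the entropy would change the exponent of the error.

### 4.2 Error Bound of Differential Privacy

The output distributions of a private mechanism have a common part that does not depend on the input. A large common part causes gross errors. A small one limits the information in the output.

**Theorem 4.2 (Lower Bound, One Timestamp).** *Let $\Delta X$ be finite, with diameter $L>0$. If an $\epsilon$-private mechanism has error at most $\sigma$, where $\sigma>0$, then $s=\sqrt8\,\sigma$ satisfies*

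$$P(\Delta X,s)\,L^2\le e^\epsilon s^2.$$

*Proof.* Let $Q_x$ be the law of the released location on input $x$. Let $q$ be the measure whose density is the pointwise minimum of the densities of the $Q_x$, and let $M$ be its mass. Then $q\le Q_x\le e^\epsilon q$. For $a,b\in\Delta X$ at distance $L$,

$$\sigma^2\ge\tfrac12\int(|z-a|^2+|z-b|^2)\,dq(z)\ge ML^2/4.$$

The balls of radius $\sqrt2\sigma$ around an $s$-packing are disjoint. By Markov's inequality, each has probability at least $1/2$ when the input is its center. Hence $P(\Delta X,s)/2\le e^\epsilon M\le4e^\epsilon\sigma^2/L^2$. ∎

**Theorem 4.3 (Lower Bound).** *Every $\epsilon$-private mechanism on $\mathcal T_T(K)$ has error at least $c_0\rho_T/240$.*

*Proof.* Let $\sigma>0$ bound the error. Put $r=3\sigma/c_0$, and take $w$ and $X$ from Lemma 4.2. With independent uniform signs $\xi_t$, set

$$X'_t=X_t/2+\xi_tv^*/4.$$

Then $X'\in\mathcal T_w(K)$. Let the user follow $\lfloor T/w\rfloor$ independent copies of $X'$, each starting where the last one ended, and then stand still.

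These copies fill at least half of the timestamps, so one of them has mean squared error at most $2\sigma^2$. Fix the seed, the earlier trace and the earlier messages so that this bound still holds conditionally. After a translation, we have an $\epsilon$-private mechanism for $X'$, with messages $Z=(Z_1,\dots,Z_w)$.

The estimate $Y_t=2\hat x_t-\xi_tv^*/2$ satisfies $\mathbb E\|Y-X\|_w^2\le8\sigma^2\le c_0^2r^2$. Since $\xi$ is independent of $X$,

$$w\Psi(r)\le I(X;Z,\xi)\le I(X,\xi;Z)=\sum_{t\le w}I(X,\xi;Z_t\mid Z_{<t}).\tag{2}$$

By (F1) and (F2), each term is at most $\kappa$. So $\Psi(r)\le\kappa$.

Next, given $Z_{<t}$, let $q_t$ be the minimum of the kernels $Q_t$ over the finitely many values of $X'$, and let $M_t$ be its mass. Applying (F1) with $q_t/M_t$, and then Jensen's inequality, bounds the $t$-th term of (2) by $\epsilon+\ln\mathbb EM_t$.

The sign $\xi_t$ is independent of $(X,\xi_{<t},Z_{<t})$, and its two values place the user at points $D/2$ apart. As in Theorem 4.2, this gives $\mathbb E|\hat x_t-X'_t|^2\ge D^2\,\mathbb EM_t/16$. So the average of $\mathbb EM_t$ over $t$ is at most $32\sigma^2/D^2\le r^2/D^2$. By (2) and Jensen's inequality,

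$$\Psi(r)+2\ln(D/r)\le\epsilon.$$

If $\epsilon\ge1$, the two bounds give $\Psi(r)+2\ln_+(D/r)\le\kappa$. If $\epsilon<1$, they give $\Psi(r)\le\kappa$ and $80r\ge D$. In both cases, Theorem 4.1 shows that $80r$ satisfies the condition in (1). ∎

## 5. Location Release Algorithm

### 5.1 One Timestamp

**Algorithm 1.** The input is a point of an $n$-point set $\Delta X$ of diameter $L$.

1. Order $\Delta X$ as $c_1,\dots,c_n$, each point being farthest from the set of its predecessors [12]. Let $r_m=\max_{x\in\Delta X}\min_{i\le m}|x-c_i|$.
2. Choose $m$ to minimize $E_m=r_m^2+(m-1)e^{-\epsilon}L^2$.
3. Round the input to the nearest of $c_1,\dots,c_m$, and release it by randomized response on these $m$ points.

**Theorem 5.1.** *Algorithm 1 is $\epsilon$-private and takes $O(n^2d)$ time. Its error is at most 4 times that of any $\epsilon$-private mechanism on $\Delta X$.*

*Proof.* Privacy and running time are immediate, and the squared error is at most $\min_mE_m$. Suppose another mechanism has error $\sigma$, and let $s=\sqrt8\,\sigma$. For the first $m$ with $r_m\le s$, the points $c_1,\dots,c_m$ form an $s$-packing. Theorem 4.2 gives $E_m\le2s^2=16\sigma^2$. ∎

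### 5.2 Framework

We now return to streams. Note that $0<\rho_T\le TD$, and set $r=2\rho_T/c_0$. By (1) and Theorem 4.1,

$$p(r)+h(r)/2+2\ln_+\frac{D}{c_0r}\le\kappa.\tag{3}$$

Call a budget $\epsilon'$ *admissible* if

$$h(r)\le2\kappa(\epsilon')\qquad\text{and}\qquad\max_{v\in K_r}|v|\le r\min(1,6\kappa(\epsilon')).\tag{4}$$

With an admissible budget, the *nested anchor mechanism* (NAM) of Sections 5.3 and 5.4 follows any trace in $\mathcal T_T(K_r)$ with error $O(r)$. The framework reduces the general problem to that one.

**Algorithm 2 (Framework).**

1. If $r\ge TD$, always release 0.
2. If $D\le r<TD$, run NAM on $x$ with budget $\epsilon$.
3. If $r<D$, put $\epsilon_1=p(r)+\ln\frac{D^2}{c_0r^2}$ and $\epsilon_2=\epsilon-\epsilon_1$. The user keeps a residual $u_t$ and a backlog $\zeta_t$, both initially 0. At timestamp $t$:
   - Set $y=\zeta_{t-1}+x_t-x_{t-1}$ and $\bar y=y/\max(1,\|y\|_K/3)$.
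   - Let $c_t\in6\mathcal C$ be nearest to $\bar y$. Send $c'_t$, obtained from $c_t$ by randomized response on $6\mathcal C$ with budget $\epsilon_1$.
   - Set $u_t=u_{t-1}+(\bar y-c_t)/6$ and $\zeta_t=y-\bar y+c_t-c'_t$.
   - Pass $u_t$ to NAM with budget $\epsilon_2$, obtaining $\hat u_t$.
   - Release $\hat x_t=\sum_{i\le t}c'_i+6\hat u_t$.

**Lemma 5.1.** *Both calls to NAM have an input in $\mathcal T_T(K_r)$ and an admissible budget.*

*Proof.* In case 2 we have $K_r=K$, and (3) gives $h(r)\le2\kappa$. Let $w=\lfloor r/D\rfloor+1\le T$, so that $r<wD\le2r$. The traces $x_t=\pm tv^*$ of length $w$ have norm at most $2r$ and are more than $r$ apart. Thus $2\kappa\ge h(r)\ge(\ln2)/w\ge D\ln2/(2r)$, which gives $D\le6\kappa r$.

In case 3, both $\bar y/6$ and $c_t/6$ lie in $K/2$, and they are within $r$ of each other. So $u$ has steps in $K_r$. By (3), $\kappa\ge12$, so $\kappa=\epsilon$ and $\epsilon_2\ge h(r)/2+\ln(1/c_0)$. In particular $\kappa(\epsilon_2)=\epsilon_2\ge1$, and (4) holds. ∎

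### 5.3 Nested Anchor Mechanism

In the description and analysis of NAM, $\epsilon$ denotes its own admissible budget and $x\in\mathcal T_T(K_r)$ its input.

**Rationale.** A filter working at one distance scale can be accurate most of the time, but squared error also depends on the size of its rare failures. We therefore run a filter at every scale. Each filter keeps starting new hypotheses from the estimate of the next finer one. It then needs to search only while the finer filter is lost, and it is itself lost for only a small part of that time. The failure rates multiply from one scale to the next.

**Algorithm.** Let $A$ be a sufficiently large absolute integer constant. For $j\ge0$, define

$$w_j=8^j\lceil A/\kappa\rceil,\qquad R_j=8^jA^2r,\qquad\ell_j=4^j\kappa w_0/1280,\qquad\delta_j=e^{-\ell_j}.$$

Note that $\ell_j\ge4^jA/1280$. Block $i\ge1$ of level $j$ is the time interval $((i-1)w_j,iw_j]$. By (4), in $w_j$ steps a trace with steps in $K_r$ moves at most

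$$(6A+1)8^jr\le R_j/8.\tag{5}$$

Level $j\ge1$ owns the timestamps that are odd multiples of $2^{j-1}$. Every timestamp has exactly one owner, and each block of level $j$ contains $4^jw_0$ timestamps of that level.

Put $k=\lceil\epsilon\rceil$ and $\tau=\tanh(\epsilon/(2k))$. Since $\tanh(s/2)\ge0.46s$ on $[0,1]$, we have $k\tau^2\ge\kappa/10$.

**Algorithm 3 (NAM, user side).** At a timestamp $t$ of level $j$, repeat the following $k$ times independently.

1. From the public seed, draw $g\sim N(0,I_d)$ and a uniform $\phi\in[0,2\pi]$. Let $f(y)=\cos(\langle g,y\rangle/(2R_j)+\phi)$.
2. Send a sign $b\in\{-1,1\}$ with mean $\tau f(x_t)$.

### 5.4 Location Inference

Everything in this subsection is computed from the messages and the seed.

**Tests.** A point $c$ *passes* block $i$ of level $j$ if the average of $2bf(c)/\tau$ over that level's signs in the block is at least $0.6$.

**Hypotheses.** For $j\ge1$ and $1\le n\le T/w_j$, apply Lemma 4.1 with $m=8^jA$. This gives centers $\mathcal N_{j,n}\subseteq\mathcal T_{nw_j}(K_r)$ of a cover of $\mathcal T_{nw_j}(K_r)$ with radius $10R_j/A$, where

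$$\ln|\mathcal N_{j,n}|\le4n\kappa w_0/A\le1280\,n\ell_j/A.\tag{6}$$

A level-$j$ *hypothesis* consists of a birth index $s\ge0$, a root $a\in\mathbb R^d$, a length $n$ and a trace $y\in\mathcal N_{j,n}$. For the end of block $i\ge s$ it predicts $a+y_{w_j\min(i-s,n)}$, where $y_0=0$. We also allow $n=0$, which always predicts the root.

**Anchors.** Level $j$ produces a point, called its *anchor*, at each time $iw_j$. All anchors at time 0, and all anchors of level 0, are the origin.

For $j\ge1$, let $\nu_i$ be the following distribution on hypotheses born at $i$. Their root is the level-$(j-1)$ anchor at time $iw_j$. Each pair $(n,y)$ with $n\ge1$ has mass $2^{-n-1}/|\mathcal N_{j,n}|$, and $n=0$ takes the remaining mass.

Level $j$ starts with $\mu_0^+=\nu_0$. At the end of block $i$, after the lower levels have been updated, it does the following.

1. Set $\mu_i^-=(\mu_{i-1}^++\nu_i)/2$.
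2. Multiply by $\delta_j$ the mass of each hypothesis whose prediction fails block $i$. Let $W_i\le1$ be the remaining total mass, and divide by $W_i$ to obtain $\mu_i^+$.
3. Draw a hypothesis from $\mu_i^+$. Its prediction is the anchor.

**Release.** At time $t$, let $B_j$ be the ball of radius $5R_j$ around the latest level-$j$ anchor. Release a point of $\bigcap_{j\ge J}B_j$, for the least $J\ge0$ that makes this intersection nonempty. The balls with $w_j>t$ are concentric, so only finitely many matter.

### 5.5 Privacy and Performance Analysis

**Theorem 5.2.** *NAM and Algorithm 2 are $\epsilon$-private.*

*Proof.* Between any two inputs, the probability of a sign changes by a factor of at most $(1+\tau)/(1-\tau)=e^{\epsilon/k}$. NAM sends $k$ signs per timestamp. In case 3 of Algorithm 2, $c_t$ and $u_t$ are determined by the prefix and the earlier messages. Whatever their values, the two parts of the message are drawn independently, with probability ratios at most $e^{\epsilon_1}$ and $e^{\epsilon_2}$. ∎

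**Lemma 5.2.** *Fix a block of level $j\ge1$ ending at time $t$, and a point $c$. If $|c-x_t|\le7R_j/8$, then $c$ fails with probability at most $\delta_j$. If $|c-x_t|>4R_j$, then $c$ passes with probability at most $\delta_j$.*

*Proof.* The terms of the test are independent and lie in $[-2/\tau,2/\tau]$. A term from time $t'$ has mean

$$\mathbb E[2f(x_{t'})f(c)]=\exp\big(-|x_{t'}-c|^2/(8R_j^2)\big).$$

By (5), this is at least $e^{-1/8}>0.85$ in the first case and at most $e^{-9/8}<0.35$ in the second. There are $4^jw_0k$ terms. Hoeffding's inequality bounds the probability of a one-sided deviation of $1/4$ by $\exp(-4^jw_0k\tau^2/128)\le\delta_j$. ∎

Call a level-$j$ anchor *good* if it is within $4R_j$ of the true location at its time, and *bad* otherwise. Let $\gamma_j$ be $w_j/T$ times the expected number of bad level-$j$ anchors up to time $T$.

**Lemma 5.3.** *For all $j\ge0$, we have $\gamma_j\le128^{-j}$.*

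*Proof.* Anchors at time 0 are good, so $\gamma_0\le1$. Fix $j\ge1$ and condition on all randomness of the lower levels. This fixes every root and every prediction of level $j$. The tests of different blocks remain independent, and Lemma 5.2 applies to them.

Call index $i$ *supported* if the root of $\nu_i$ is good, that is, within $4R_{j-1}=R_j/2$ of the true location. Index 0 is supported. Call block $i$ a *surprise* if $W_i<\sqrt{\delta_j}$.

*Blocks that are not surprises.* Given $\mu_i^-$, the hypotheses whose prediction is off by more than $4R_j$ have expected mass at most $2\delta_j$ before the division by $W_i$. So the probability that block $i$ is not a surprise and yields a bad anchor is at most $2\sqrt{\delta_j}$.

*Supported blocks.* The newborn hypotheses have mass $1/2$, and all of them predict the root. If the root passes, then $W_i\ge1/2\ge\sqrt{\delta_j}$. So a supported block is a surprise with probability at most $\delta_j$.

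*Unsupported blocks.* Consider a maximal run $s+1,\dots,s+n$ of unsupported blocks. Then $s$ is supported. Choose $y\in\mathcal N_{j,n}$ within $10R_j/A$ of the trace $(x_{sw_j+t}-x_{sw_j})_{t\le nw_j}$.

If these two traces differ by more than $3R_j/8$ at the end of a block, then by (5) they differ by more than $R_j/8$ throughout it. This can happen in at most $(80/A)^2n$ blocks. In all other blocks of the run, and at its birth, the hypothesis $(n,y)$ born at $s$ predicts within $R_j/2+3R_j/8=7R_j/8$. So the number $F$ of tests it fails from its birth through block $s+n$ satisfies

$$\mathbb EF\le\big((80/A)^2+2\delta_j\big)n.$$

This hypothesis enters with mass at least $2^{-n-2}/|\mathcal N_{j,n}|$, and its mass is halved $n$ more times. Its final mass is at most 1, so

$$\frac{4^{-n-1}\,\delta_j^{F}}{|\mathcal N_{j,n}|\prod_{i=s+1}^{s+n}W_i}\le1.$$

If the run contains $S$ surprises, taking logarithms gives

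$$S\ell_j/2\le(n+1)\ln4+\ln|\mathcal N_{j,n}|+F\ell_j.$$

By (6) and $\ell_j\ge A/320$, we get $\mathbb ES\le\eta n$, where $\eta=O(1/A)$ does not depend on $j$ or $n$.

*Summing up.* Distinct unsupported blocks have distinct bad level-$(j-1)$ anchors as roots. Adding the three contributions and removing the conditioning gives

$$\gamma_j\le8\eta\,\gamma_{j-1}+3\sqrt{\delta_j}.$$

For large $A$ we have $8\eta\le1/256$, and $3\sqrt{\delta_j}\le128^{-j}/2$ for all $j\ge1$. Induction finishes the proof. ∎

**Theorem 5.3.** *With an admissible budget, NAM has error $O(r)$ on $\mathcal T_T(K_r)$.*

*Proof.* At time $t$, let $J^*$ be the least index such that the latest anchors of all levels $j\ge J^*$ are good. By (5), $x_t\in B_j$ for all these levels. Hence $J\le J^*$, and both $x_t$ and $\hat x_t$ lie in $B_{J^*}$. So $|\hat x_t-x_t|\le10R_{J^*}$.

If $J^*=j+1$, then the latest level-$j$ anchor is bad. An anchor stays the latest for at most $w_j$ timestamps. By Lemma 5.3,

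$$\mathbb E\|\hat x-x\|_T^2\le100R_0^2+100\sum_{j\ge0}R_{j+1}^2\gamma_j\le12900\,R_0^2=O(r^2).\qquad∎$$

**Theorem 5.4.** *Algorithm 2 has error $O(\rho_T)$. Together with Theorems 4.3 and 5.2, this proves the Main Theorem.*

*Proof.* In case 1 the error is at most $TD\le r$. Case 2 is Theorem 5.3.

In case 3, induction gives $x_t=\sum_{i\le t}c_i'+6u_t+\zeta_t$. Hence

$$\hat x_t-x_t=6(\hat u_t-u_t)-\zeta_t.$$

The trace $u$ depends only on $x$ and the coins of randomized response. Conditioning on these coins, Theorem 5.3 gives $\mathbb E\|\hat u-u\|_T^2=O(r^2)$.

It remains to bound the backlog. Given the past, $c'_t\ne c_t$ has probability at most $\alpha=c_0r^2/D^2\le e^{-6}$. Also $\|y-\bar y\|_K=(\|y\|_K-3)_+$ and $c_t,c_t'\in3K$. Therefore

$$\|\zeta_t\|_K\le(\|\zeta_{t-1}\|_K-2)_++6\cdot\mathbf 1[c'_t\ne c_t].$$

Let $V_t=\mathbb E[e^{\|\zeta_t\|_K}-1]$. Since $e^{(s-2)_+}-1\le e^{-2}(e^s-1)$ for $s\ge0$,

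$$V_t\le(1+e^6\alpha)e^{-2}V_{t-1}+e^6\alpha\le V_{t-1}/2+e^6\alpha.$$

So $V_t\le2e^6\alpha$ for all $t$. Finally, $s^2\le2(e^s-1)$ gives $\mathbb E|\zeta_t|^2\le2D^2V_t\le4r^2$. ∎

## 6. Evaluation of the Bound

We solve (1) in two cases.

**Corollary 6.1.** *The optimal error over $T$ timestamps has the following order.*

| Step set | Privacy level | Optimal error |
|---|---|---|
| any $K\subset\mathbb R^2$ | $\epsilon\le1$ | $D\min(T,\epsilon^{-2})$ |
| any $K\subset\mathbb R^2$ | $\epsilon\ge1$ | $De^{-\epsilon/3}+(D^2\mathrm{Area}(K))^{1/4}e^{-\epsilon/4}$ |
| ball in $\mathbb R^d$ | $\epsilon\le d$ | $D\min(T,d/\kappa)$ |
| ball in $\mathbb R^d$ | $\epsilon\ge d$ | $De^{-\epsilon/(d+2)}$ |

*Proof.* Comparing volumes in $\mathbb R^{dw}$ gives $h(r)\le d\ln33$. Lemma 4.1 at $r=D$ then gives $H_T(10mD)\le7d/m$. Hence

$$\rho_T\le D\min\big(T,\,10\lceil7d/\kappa\rceil\big).\tag{7}$$

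Suppose $K$ contains a centered $k$-dimensional ball of radius $D$, with $k\ge\kappa$. The straight traces $x_t=tv$ show that $N(\mathcal T_w(K),r)\ge(wD/(2r))^k$. Taking $w=\min(T,\lfloor k/\kappa\rfloor)$ gives $\rho_T\ge wD/(2e)$. The choices $k=1$ and $k=d$ prove the first and third rows.

For $r\le D$, Theorem 4.1 gives

$$\ln N(K,r)\le H_T(r)\le p(r/80)+O(d).$$

In the plane, both sides equal $\ln(D/r+\mathrm{Area}(K)/r^2)+O(1)$, by Steiner's formula for the area of $K+B(0,r)$. For the ball, both equal $d\ln(D/r)+O(d)$. So the left side of the condition in (1) is, respectively,

$$\ln\Big(\frac{D^3}{r^3}+\frac{D^2\mathrm{Area}(K)}{r^4}\Big)+O(1)\qquad\text{and}\qquad(d+2)\ln\frac Dr+O(d).$$

Solving for $r$ proves the other two rows whenever some $r\le D$ satisfies the condition. If none does, then $\epsilon=O(d)$, and both $\rho_T$ and the stated expression are $\Theta(D)$ by (7). ∎

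**Comparison with PIM.** At one timestamp in the plane, PIM has error $\Theta(D/\epsilon)$. It is therefore optimal up to a constant when $\epsilon=\Theta(1)$. It loses a factor $1/\epsilon$ for small $\epsilon$, and an exponential factor for large $\epsilon$.

**Impact of Time.** For $\epsilon\le1$ in the plane, the optimal error grows linearly with $T$ and then levels off at $D/\epsilon^2$. For $\epsilon\ge1$, an arbitrarily long stream costs only a constant factor more than one release.

## 7. Related Works

### 7.1 Location Privacy

The privacy model and the error measure are those of Xiao and Xiong [25], the closest earlier work. Geo-indistinguishability [1] instead lets the guarantee weaken with distance. Cao et al. [6] measure how temporal correlations increase the total leakage of repeated releases, a question we do not address.

### 7.2 Differential Privacy

For linear queries on unbounded databases, Hardt and Talwar [13] introduced $K$-norm noise and volumetric packing bounds. Bhaskara et al. [4] approximated the optimal squared error in that model within $O(\log^2d)$. Awan and Slavković [3] compared $K$-norm mechanisms, and staircase distributions improve on them [10, 19]. The exponent $\epsilon/3$ already appears for scalar noise in [10].

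In the local model, Kairouz et al. [16] find optimal mechanisms through a linear program of exponential size. Ghazi et al. [11] show that randomized response on bins is optimal for a scalar with a known prior, and Chen et al. [7] also randomize after quantizing. Algorithm 1 follows this design, and what we add is its guarantee for every location set. Asi et al. [2] and Nikolov and Tang [21] study optimal unbiased mechanisms, on the sphere and on general domains respectively. Our information bounds follow the method of Duchi et al. [9].

### 7.3 Estimation and Tracking

Balancing entropy against information goes back to Le Cam, Birgé, and Yang and Barron [26]. Neykov [20] uses local entropy for arbitrary convex constraints.

Tracking over a limited channel has a large literature, including entropy bounds for dynamical systems [17] and rate bounds for linear systems [15, 18]. Sahai and Mitter [24] showed that controlling moments of the error requires reliability as well as rate. The term $2\ln_+(D/r)$ reflects the same principle.

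Our signs are one-bit random Fourier features [22, 23]. The weight update is a fixed-share rule [14], and the backlog is the error feedback of sigma-delta quantization. The new parts are the decomposition in Theorem 4.1, the nesting in Lemma 5.3, and the resulting characterization (1).

## 8. Conclusion and Future Work

We determined the optimal error of private location release up to absolute constants, for any finite location set at one timestamp and for any symmetric convex step set over any horizon.

Several limitations remain. The constants for streams are large, and the inference of Section 5.4 uses exponentially many hypotheses. The Additional Material removes this cost in fixed dimension only. In case 3 of Algorithm 2, a message also depends on earlier locations, and we do not know whether this is necessary. Step sets that are nonconvex or vary with position, as on a road network, remain open.

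## Additional Material

### A Fast Mechanism in Fixed Dimension

If constants may depend on $d$, a private form of delta modulation can replace NAM. Let $\epsilon$ be an admissible budget, and put

$$s=r\min(1,6\kappa),\qquad\tau=\tanh\frac{\min(\epsilon,1)}{2d}.$$

Treat each coordinate separately. With $y=x_t-\hat x_{t-1}$, send a sign $b$ of mean $\tau\,\mathrm{sign}(y)$, and set $\hat x_t=\hat x_{t-1}+4sb/\tau$, starting from $\hat x_0=0$. This is $\epsilon$-private and takes $O(d)$ time per timestamp.

**Theorem A.1.** *On $\mathcal T_T(K_r)$, this mechanism satisfies $\mathbb E|\hat x_t-x_t|^2=O_d(r^2)$ at every timestamp.*

*Proof.* Fix a coordinate, and let $\lambda=\tau^2/(8s)$. Given the past,

$$\mathbb E\cosh\lambda(x_t-\hat x_t)=\cosh(\lambda y)\cosh\tfrac\tau2-\tau\sinh(\lambda|y|)\sinh\tfrac\tau2.$$

We have $\sinh|u|\ge\cosh u-1$, and Hoeffding's lemma gives $\cosh\frac\tau2-\tau\sinh\frac\tau2\le e^{-3\tau^2/8}$. So the right side is at most $e^{-3\tau^2/8}\cosh(\lambda y)+\tau^2$.

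By (4), each step has length at most $s$, so $\cosh(\lambda y)\le e^{\tau^2/8}\cosh\lambda(x_{t-1}-\hat x_{t-1})$. Hence $m_t=\mathbb E\cosh\lambda(x_t-\hat x_t)$ satisfies $m_t\le e^{-\tau^2/4}m_{t-1}+\tau^2$, and $m_t=O(1)$. The squared error of the coordinate is therefore $O(\lambda^{-2})=O(s^2/\tau^4)=O_d(r^2)$. ∎

The backlog bound in Theorem 5.4 also holds at every timestamp. So in the plane, Algorithm 2 with this replacement attains the errors of Corollary 6.1 at each timestamp, and not only on average.
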